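\documentclass[aps,twocolumn,pra]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\ketbra}[2]{\left|#1\right\rangle\!\left\langle#2\right|}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\id}{\mathbb{I}}

\begin{document}

\title{Short convergence proof for diluted maximum-likelihood quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the diluted algorithm of
\v{R}eh\'{a}\v{c}ek, Hradil, Knill and Lvovsky converges to a
maximum-likelihood state. One application of Taylor's formula replaces
the earlier arguments, which show that the limit points of the iteration
are fixed points. A fixed point of deficient rank need not maximize the
likelihood, and we close this known gap in two further steps. The proof
applies to any initial state of full rank and assumes nothing about the
rank or uniqueness of the maximizer.
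\end{abstract}

\maketitle

\section{Introduction.}

In quantum tomography, a density matrix is inferred from measurements on
identically prepared systems. The \emph{maximum-likelihood} (MaxLik)
estimate is a state under which the recorded data are most probable
\cite{hradil97}. It is always physical, but it has to be computed
numerically, and it often has zero eigenvalues.

A common method of computing it is the $R\rho R$ iteration
\cite{lnp,mll}. \v{R}eh\'{a}\v{c}ek {\it et al.} \cite{RHKL} found that
this iteration can cycle, and introduced a ``diluted'' version with a
step parameter $\epsilon$. Their main result is that small steps increase
the likelihood, and that the iterates converge from the completely mixed
state to the MaxLik state if the best $\epsilon$ is taken at every step.
Their argument combines a first-order expansion, the Cauchy-Schwarz
inequality and an analysis of limit points. Gon\c{c}alves {\it et al.}
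\cite{GGL} treated an inexact line search through the theory of
gradient-related directions.

Both arguments show that limit points satisfy a fixed-point equation, and
then identify the solutions of that equation with MaxLik states.
Oberender \cite{Oberender} pointed out that this identification fails for
singular matrices, so that both proofs are incomplete. He also showed
that a run started at too low a rank misses the maximum. This leaves the
claim of Ref.~\cite{RHKL}, where the start has full rank, undecided, and
we know of no complete proof of it.

In this paper we prove that claim. We use the known description of the
algorithm as gradient ascent for a square root of the density matrix
\cite{Oberender} (see also \cite{MMS}). In this description, what the
earlier arguments establish follows from a single inequality
(Sec.~\ref{sec:ascent}). The Appendix supplies the two steps they lack.
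First, the iterates converge. This is the standard argument of Absil,
Mahony and Andrews \cite{AMA}, of the kind recently applied to the
related Reimpell-Werner iteration \cite{Ru}. It uses the classical
\L{}ojasiewicz inequality for analytic functions \cite{Loj}, which is our
only non-elementary tool and says nothing about which fixed point is
reached. Second, the limit is a maximizer. We show this directly with a
quadratic form, in the manner of the instability theorems of Lyapunov and
Chetaev \cite{Khalil}. Long \cite{Long} follows the same two-step plan
for a continuous-time gradient flow started at a factor of full rank.

\section{The iteration and its fixed points.}\label{sec:setup}

Consider a measurement with positive operators $\Pi_j$ summing to the
identity $\id$ on a finite-dimensional Hilbert space. Suppose that
outcome $j$ occurs $f_j$ times in $N$ trials, and put $w_j=f_j/N$. From
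now on, $j$ runs over the observed outcomes only. With
$p_j(\rho)=\Tr(\Pi_j\rho)$, the likelihood of a state $\rho$ is
$\mathcal{L}(\rho)=\prod_j p_j(\rho)^{f_j}$. Where it is nonzero, define
\begin{equation}
F(\rho)=\sum_j w_j\log p_j(\rho),\quad
R(\rho)=\sum_j\frac{w_j\Pi_j}{p_j(\rho)} .
\end{equation}
Thus $F=N^{-1}\log\mathcal{L}$, $R\ge0$ and $\Tr(R\rho)=1$. The
inequality $\log x\le x-1$ gives the familiar bound \cite{GKG}
\begin{equation}\label{bound}
F(\sigma)-F(\rho)\le\Tr[R(\rho)\sigma]-1
\end{equation}
for all states $\sigma$. Hence $\rho$ is a MaxLik state whenever
$R(\rho)\le\id$.

Writing $R_k=R(\rho^{(k)})$, the diluted iteration is
\begin{gather}
\rho^{(k+1)}=\frac{A_k\rho^{(k)}A_k}{\Tr(A_k\rho^{(k)}A_k)},
\label{iter}\\
A_k=\frac{\id+\epsilon_kR_k}{1+\epsilon_k}=\id+t_k(R_k-\id),
\end{gather}
where $t_k=\epsilon_k/(1+\epsilon_k)$. We allow all $t_k\in[0,1]$, so
that a best step always exists. The endpoint $t_k=1$ is the $R\rho R$
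step. By continuity, a step that is best among $0<\epsilon<\infty$ is
also best in this closed range. The result to be proved is the following.

\medskip\noindent
{\bf Theorem.} {\it Let $\rho^{(0)}$ be any state of full rank, for
instance the completely mixed state.

(i) There is a $\tau\in(0,1)$ such that, from any state $\rho$ with
$\mathcal{L}(\rho)\ge\mathcal{L}(\rho^{(0)})$, every step with
$0<t\le\tau$ strictly increases the likelihood, unless
$R(\rho)\rho=\rho$, in which case $\rho$ is unchanged.

(ii) If each $\epsilon_k$ maximizes $\mathcal{L}(\rho^{(k+1)})$, then
$\rho^{(k)}$ converges to a MaxLik state.}
\medskip

For a state of full rank, the fixed-point equation $R\rho=\rho$ means
$R=\id$, and the state is a maximizer. For singular states this can fail
\cite{Oberender}, even when they are more likely than the initial state.
For example, in dimension five let $P$ project onto the span of
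$\ket1,\ket2,\ket3$, and let $S=\ketbra12+\ketbra21$. Suppose that each
of the outcomes
\begin{equation}
\Pi_1=\frac{\ketbra11}{3},\quad \Pi_2=\frac{\ketbra22}{3},\quad
\Pi_3=\frac{P+S}{3}
\end{equation}
is seen once, and the complementary outcome is never seen. Then
$27\mathcal{L}=\rho_{11}\rho_{22}\Tr[(P+S)\rho]$, which attains its
maximum $1/2$ only at the pure state $(\ket1+\ket2)/\sqrt2$. Now take any
real unit vector
\begin{equation}\label{curve}
\ket\psi=x\ket1-y\ket2+z\ket3,\qquad xy=1/3 .
\end{equation}
At this state,
\begin{equation}\label{Rcurve}
R=P+S+\frac yx\ketbra11+\frac xy\ketbra22 ,
\end{equation}
so $R\ket\psi=\ket\psi$. We obtain a curve of spurious fixed points with
$27\mathcal{L}=1/27$, above the value $3/125$ at the completely mixed
state. Growth of the likelihood alone cannot exclude them as limits.

\section{The diluted step as gradient ascent.}\label{sec:ascent}

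Regard the complex square matrices as a real Euclidean space, with scalar
product $(X,Y)={\rm Re}\,\Tr(X^\dag Y)$ and norm $\|X\|$. The value of
$F$ at the state $XX^\dag/\|X\|^2$ is
\begin{equation}
\ell(X)=\sum_j w_j\log(X,\Pi_jX)-\log(X,X).
\end{equation}
This function is real analytic on the open set $U$ where all
$(X,\Pi_jX)$ are positive. At a point of $U$ with $\|X\|=1$,
\begin{equation}
\nabla\ell(X)=2G,\qquad G=[R(\rho)-\id]X,
\end{equation}
where $\rho=XX^\dag$. Note that $(X,G)=0$, and that $G=0$ exactly when
$R\rho=\rho$. Starting from $X_0=(\rho^{(0)})^{1/2}$, the iteration
(\ref{iter}) becomes $\rho^{(k)}=X_kX_k^\dag$ with
\begin{equation}\label{Xiter}
X_{k+1}=\frac{A_kX_k}{\nu_k}=\frac{X_k+t_kG_k}{\nu_k},
\end{equation}
where the normalization $\nu_k=\|X_k+t_kG_k\|$ satisfies
\begin{equation}\label{nu}
1\le\nu_k\le1+t_k\|G_k\|.
\end{equation}

Let $K$ be the set of all $X$ with $\|X\|=1$ and
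$\mathcal{L}(XX^\dag)\ge\mathcal{L}(\rho^{(0)})$. Because
$\mathcal{L}(\rho^{(0)})>0$, this is a compact subset of $U$. Hence $G$
is bounded on $K$, and the second derivatives of $\ell$ are bounded on a
neighborhood of $K$. Taylor's formula gives
$\ell(X+tG)-\ell(X)=[2t+O(t^2)]\,\|G\|^2$ as $t\to0$, uniformly on $K$.
So there is a $\tau\in(0,1)$ such that
\begin{equation}\label{taylor}
\ell(X+tG)-\ell(X)\ge t\|G\|^2
\end{equation}
for all $X\in K$ and $0\le t\le\tau$. This proves (i).

The best step gains at least as much as the step $t=\tau$. Under the
hypothesis of (ii), the $X_k$ therefore stay in $K$ and obey
\begin{equation}\label{gain}
\ell(X_{k+1})-\ell(X_k)\ge c\,\|G_k\|^2
\end{equation}
with $c=\tau$. Since $\ell$ is bounded on $K$, we get $G_k\to0$, and
every limit point of $\rho^{(k)}$ satisfies $R\rho=\rho$.

We have now reached the point at which the arguments of
Refs.~\cite{RHKL,GGL} end. If some limit point has full rank, it is a
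maximizer. So are all the others, because they share its likelihood, and
a unique maximizer must then be the limit. The general case of (ii) is
proved in the Appendix.

That proof uses the choice of steps only through Eq.~(\ref{gain}), with
an arbitrary constant $c>0$. It therefore also covers two cheaper
strategies.
\begin{itemize}
\item Keep $t$ fixed in $(0,\tau]$. Then $c=t$.
\item Try $t=1,\frac12,\frac14,\dots$, and accept the first value for
which $F$ increases by at least $t\|G\|^2=t[\Tr(R\rho R)-1]$. By
Eq.~(\ref{taylor}), the accepted value exceeds $\tau/2$, so we may take
$c=\tau/2$. This is a variant of the rule in Ref.~\cite{GGL}.
\end{itemize}

\section{Examples}

First, the states (\ref{curve}) illustrate the purpose of each step in
the Appendix. Fixed points need not be isolated, and $R$ can vary along a
curve of them, so $G_k\to0$ does not by itself make $\rho^{(k)}$ or $R_k$
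converge. The first step rules out endless drift along such a curve. The
operator (\ref{Rcurve}) has the eigenvalue $1+x/y+y/x\ge3$, and the
second step shows that an eigenvalue above $1$ prevents convergence to
the fixed point from a state of full rank. The hypothesis on
$\rho^{(0)}$ cannot be dropped, since a run started on the curve never
moves.

Second, take the qubit data on which the $R\rho R$ iteration cycles
\cite{RHKL}: one count of $\ket0$ and two of $\ket1$. The maximizer is
not unique, since the off-diagonal elements are not measured, but the
theorem still applies. From the completely mixed state,
$A_0={\rm diag}(1-t/3,1+t/3)$. The best step is $t=9-6\sqrt2$, and it
lands on the MaxLik state ${\rm diag}(1/3,2/3)$.

To summarize, the diluted algorithm converges to a MaxLik state from
every initial state of full rank, whether the steps are optimal, small
and constant, or found by halving. Its spurious fixed points are never
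limits of such runs.

\appendix

\section{Convergence to a maximum-likelihood state}

Let $\rho^{(0)}$ have full rank, and let the steps $t_k\in[0,1]$ satisfy
Eq.~(\ref{gain}) for some $c>0$.

\emph{The iterates converge.} The \L{}ojasiewicz inequality
\cite{Loj,AMA} states that if $h$ is real analytic near a point $Y$ of a
Euclidean space, then there are $C>0$ and $\theta\in(0,1)$ such that
\begin{equation}
|h(X)-h(Y)|^\theta\le C\|\nabla h(X)\|
\end{equation}
for all $X$ in an open neighborhood of $Y$.

Put $L=\lim\ell(X_k)$ and $g_k=L-\ell(X_k)\ge0$. If some $g_k$ vanishes,
then $G_k=0$ by Eq.~(\ref{gain}), and the sequence is constant from there
on. Assume therefore that all $g_k>0$. The limit points of $X_k$ form a
compact subset of $K$ on which $\ell=L$. Cover it by finitely many of the
above neighborhoods, with $h=\ell$, and take the largest $C$ and
$\theta$. For all large $k$, the point $X_k$ lies in one of them and
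$g_k\le1$, so $g_k^\theta\le2C\|G_k\|$. Concavity of $g^{1-\theta}$ and
Eq.~(\ref{gain}) then give
\begin{align}
g_k^{1-\theta}-g_{k+1}^{1-\theta}
&\ge(1-\theta)\frac{g_k-g_{k+1}}{g_k^\theta}\nonumber\\
&\ge\frac{(1-\theta)c}{2C}\,\|G_k\| .
\end{align}
The left side telescopes, so $\sum_k\|G_k\|<\infty$. By
Eqs.~(\ref{Xiter}) and (\ref{nu}), $\|X_{k+1}-X_k\|\le2\|G_k\|$. Thus
$X_k$ converges to some $X_*\in K$. Consequently $\rho^{(k)}$ tends to
$\rho_*=X_*X_*^\dag$, the operators $R_k$ tend to $R_*=R(\rho_*)$, and
$G_k\to0$ gives
\begin{equation}\label{fixed}
R_*X_*=X_* .
\end{equation}

\emph{The limit is a maximizer.} By Eq.~(\ref{bound}), it suffices to
show that $R_*\le\id$. Suppose instead that $R_*u=\lambda u$ for a unit
vector $u$ and some $\lambda>1$.

The vector $u$ lies in the range of every $X_k$. For finite $\epsilon$'s
this is immediate, because $X_k\propto A_{k-1}\cdots A_0X_0$ is
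invertible. To include $t_k=1$, let $V$ be the span of the ranges of the
observed $\Pi_j$. Every $R(\rho)$ is positive definite on $V$ and zero on
$V^\perp$. Hence $u\in V$ and $A_kV=V$ for all $k$, so the range of $X_k$
contains $V$.

Choose $a\in(1,\lambda)$ outside the spectrum of $R_*$, and put
\begin{equation}
B=R_*-a\id,\qquad B_k=R_k-a\id .
\end{equation}
Then $A_k=b_k\id+t_kB_k$ with $b_k=1+t_k(a-1)$. Since $B_k\to B$ and
$t_k$, $b_k$ are bounded,
\begin{align}
A_kBA_k-b_k^2B
&=t_k\big[b_k(B_kB+BB_k)+t_kB_kBB_k\big]\nonumber\\
&=t_k\big[B(2b_k\id+t_kB)B+o(1)\big].
\end{align}
From $B\ge-a\id$ we have $2b_k\id+t_kB\ge(b_k+1-t_k)\id\ge\id$. The last
bracket is thus at least $B^2+o(1)$, which is positive definite for large
$k$ because $B$ is invertible. Also $\nu_k\le b_k$ as soon as
$\|G_k\|\le a-1$, by Eq.~(\ref{nu}). So there is an $n$ such that, for
all $k\ge n$,
\begin{equation}\label{cone}
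X_{k+1}^\dag BX_{k+1}\ge\frac{b_k^2}{\nu_k^2}\,X_k^\dag BX_k,
\qquad \frac{b_k}{\nu_k}\ge1 .
\end{equation}

Pick a vector $v$ with $X_nv=u$, and let $q_k=v^\dag X_k^\dag BX_kv$.
Then $q_n=\lambda-a>0$, and Eq.~(\ref{cone}) gives $q_k\ge\lambda-a$ for
all $k\ge n$ by induction. But Eq.~(\ref{fixed}) gives
\begin{equation}
\lim_{k\to\infty}q_k=(1-a)\,\|X_*v\|^2\le0 ,
\end{equation}
a contradiction. Hence $R_*\le\id$, and $\rho_*$ is a MaxLik state. This
proves (ii).

\end{document}
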